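# The Tensor Restricted Isometry Property at Exactly the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $n_1\times n_2\times n_3$ tensor of tubal rank $r$ has $d=r(n_1+n_2-r)n_3$ degrees of freedom. Sub-Gaussian maps are known to satisfy the tensor Restricted Isometry Property (t-RIP) once the number $m$ of measurements is a large multiple of $d$. We show that a t-RIP with constant below one already holds at $m=d$. For every size and every rank, $d$ random sign measurements annihilate no nonzero tensor of tubal rank at most $r$, except with exponentially small probability. For every sub-Gaussian ensemble, the restricted condition number is at most $\exp(Cm/(m-d+1))$. This holds from $m=d$ on when $d/(n_1n_2n_3)$ is below a constant, and from $m=d+C$ on in general. For infinitely many sizes, no linear map works with $d-1$ measurements. We also extend Komlós' theorem on random sign matrices to all algebraic cones of at most exponential degree in subexponential ambient dimension, with a bounded number of extra measurements.

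## 1 Introduction

Low-rank tensor recovery seeks a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from data $y=\mathfrak M(\mathcal X)+w$. Here $\mathfrak M$ is a linear map into $\mathbb R^m$ and $\|w\|_2\le\epsilon$. For the tubal rank [3], the basic decoder is
$$\min_{\mathcal X}\ \operatorname{rank}_t(\mathcal X)\quad\text{s.t.}\quad\|y-\mathfrak M(\mathcal X)\|_2\le\epsilon. \tag{1}$$
The t-RIP constant $\delta_r$ of [2] is the least $\delta$ such that
$$(1-\delta)\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le(1+\delta)\|\mathcal X\|_F^2$$
whenever $\operatorname{rank}_t(\mathcal X)\le r$. Some multiple of $\mathfrak M$ has $\delta_r<1$ exactly when $\ker\mathfrak M$ contains no nonzero tensor of tubal rank at most $r$. At order $2r$, this condition is necessary for any decoder to recover all tensors of tubal rank $r$, and it is sufficient for (1).

Zhang, Wang, Hou, Wang and Huang [1] proved that $C\delta^{-2}r(n_1+n_2+1)n_3$ sub-Gaussian measurements give $\delta_r\le\delta$. Their aim was recovery from as few measurements as possible, and their benchmark was
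$$d=r(n_1+n_2-r)n_3 .$$
This paper asks whether their ensembles, including the discrete ones, attain the benchmark itself.

In 2011, Candès and Plan [4] obtained the order $O(d)$ for matrices. In 2018, Lu et al. [5] did so for Gaussian measurements of a fixed tensor. Arguments by Gaussian width, including the universality theorem of Oymak and Tropp [6], stop at the statistical dimension. That is about $2d$ when $n_1=n_2\gg r$.

The exact count is known for continuous distributions. Eldar, Needell and Plan [7] proved it for matrices, Xu [8] studied its sharpness, and Breiding et al. [9] treated generic maps on algebraic models. These arguments discard a set of maps of measure zero, so they say nothing about a discrete ensemble. For such ensembles, the results we know at $m=d$ concern linear spaces. Indeed, the case $r=\min(n_1,n_2)$ is the invertibility problem for random matrices, studied by Komlós [10], Kahn, Komlós and Szemerédi [11], Rudelson and Vershynin [12, 13], and Tikhomirov [14].

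The nonlinear problem has an extra obstacle. In the linear case, $d-1$ equations leave one line for the last equation to exclude. On the low-rank cone they can leave exponentially many. One therefore needs anti-concentration at exponentially small scales, and for signs this fails at every tensor with arithmetic structure.

Our contributions are as follows.

- Theorem 1 gives a quantitative t-RIP for every sub-Gaussian ensemble. It starts at $m=d$ in the compressive regime $d\le c\,n_1n_2n_3$, and at $m=d+C$ otherwise.
- Theorem 2 shows that $m=d$ sign measurements suffice, with no restriction on the sizes or the rank.
- Theorem 3 treats general algebraic models, including the CP, Tucker and tensor-train formats.

We borrow least common denominators from [12], in the logarithmic form of [15]. Measuring a set of structured vectors by making the vector random is an idea of [14], and the row-swapping argument comes from [11]. The new ingredients are an equidistribution estimate for random low-tubal-rank tensors and the combination of these methods with Bézout's inequality.

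Section 2 fixes notation and Section 3 collects probabilistic tools. Section 4 states and proves the results. Section 5 gives two numerical examples, and Section 6 concludes.

## 2 Notations and preliminaries

Transposing all frontal slices permutes the entries and preserves the tubal rank. We may therefore assume $1\le r\le n_1\le n_2$. Put $N=n_1n_2n_3$ and $d_1=rn_2n_3$, so that
$$d/2\le d_1\le d\le N\le d^2 .$$
We identify tensors with vectors in $\mathbb R^N$, write $\|\cdot\|$ for the Euclidean norm, and set $\Delta(z)=\operatorname{dist}(z,\mathbb Z^N)$. The pairing $\langle a,x\rangle=\sum_i a_ix_i$ is bilinear, also over $\mathbb C$. Unnumbered constants $c,C>0$ may change from line to line.

**Definition 1 (tubal rank).** Let $\bar X^{(0)},\dots,\bar X^{(n_3-1)}$ be the frontal slices of the discrete Fourier transform of $x$ along the third mode. Then $\operatorname{rank}_t(x)=\max_k\operatorname{rank}\bar X^{(k)}$. We write
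$$\Sigma_r=\{x\in\mathbb R^N:\operatorname{rank}_t(x)\le r\},\qquad \mathbb W_r=\{x\in\Sigma_r:\|x\|=1\}.$$

A real tensor is determined by its slices with $0\le k\le n_3/2$. Let $\mathbb F_k=\mathbb R$ if $k\in\{0,n_3/2\}$ and $\mathbb F_k=\mathbb C$ otherwise. Put $X_k=(\dim_{\mathbb R}\mathbb F_k/n_3)^{1/2}\bar X^{(k)}$. Then $x\mapsto(X_k)$ is an isometry from $\mathbb R^N$ onto $\bigoplus_k\mathbb F_k^{n_1\times n_2}$, and $\sum_k\dim_{\mathbb R}\mathbb F_k=n_3$.

**Definition 2 (cones).** A *cone* is an algebraic subset of $\mathbb C^N$ closed under scalar multiplication. Its dimension is its affine dimension. Its degree is that of its projectivization.

We use Bézout's inequality in the following form [17]. If an irreducible cone $Y$ is not contained in the hyperplane $a^\perp$, then all components of $Y\cap a^\perp$ have dimension $\dim Y-1$. The degrees of the nonzero components sum to at most $\deg Y$.

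**Lemma 1.** *The complex tensors of tubal rank at most $r$ form an irreducible cone $V_r$ of dimension $d$, stable under complex conjugation. Its degree $D$ satisfies*
$$D\le e^{0.315N},\qquad D\le N^{n_1^2n_3}.$$
*If $n_1+n_2-r$ is a power of two, then $D$ is odd.*

*Proof.* The Fourier transform identifies $V_r$ with a product of $n_3$ determinantal varieties. Conjugation conjugates and permutes the slices. This gives the first assertion and $D=D_0^{n_3}$, where $D_0$ is the degree of one factor.

Put $a=n_1-r$, $b=n_2-r$ and $G(n)=\prod_{i<n}i!$. The classical degree formula [17] reads
$$D_0=\frac{G(a)G(b)G(r)G(a+b+r)}{G(a+b)G(a+r)G(b+r)}=\prod_{i=1}^a\prod_{j=1}^b\Big(1+\frac r{i+j-1}\Big).$$
Apply Jensen's inequality to the convex function $\log(1+r/t)$ on each unit square. Then use $u+v+w\ge3(uvw)^{1/3}$:
$$\log D_0\le\int_0^a\!\!\int_0^b\!\!\int_0^r\frac{dw\,dv\,du}{u+v+w}\le\frac98(abr)^{2/3}.$$
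Since $n_1\ge3(a^2r/4)^{1/3}$ and $n_2\ge3(b^2r/4)^{1/3}$, we get $\log D_0\le2^{-5/3}n_1n_2\le0.315\,n_1n_2$.

The formula is symmetric in $a,b,r$. Exchanging $b$ and $r$ gives $D_0\le(1+b)^{ar}$, and hence the second bound.

Finally, suppose $n=a+b+r$ is a power of two. Let $v_2$ be the 2-adic valuation and $\omega=v_2((n-1)!)$. Every $\binom{n-1}i$ is odd, so
$$v_2\big(G(j)G(n)/G(n-j)\big)=j\omega\qquad(0\le j\le n).$$
Add the cases $j=a,b,r$ and subtract the case $j=n$. The result is $v_2(D_0)=0$. ∎

## 3 Probabilistic tools

**Definition 3 (sub-Gaussian ensemble).** Let $\xi$ have mean zero and variance one, with $\mathbb Ee^{t\xi}\le e^{\alpha^2t^2/2}$ for all real $t$. Let $A$ be an $m\times N$ matrix of independent copies of $\xi$, and put $\mathfrak M(x)=Ax/\sqrt m$. In the *Bernoulli ensemble*, $\xi$ is a uniform random sign.

Unless stated otherwise, constants depend only on $\alpha$. For a row $a$ of $A$, a vector $x\in\mathbb R^N$ and a set $Z\subset\mathbb C^N$, put
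$$\phi_x(\theta)=\mathbb Ee^{i\pi\theta\langle a,x\rangle},\qquad \rho(Z)=\mathbb P(Z\subset a^\perp).$$
The next lemma is standard; compare [12].

**Lemma 2 (small balls).** *There are $c_0,p\in(0,1)$ and $B\ge1$ such that every unit vector $x$ has the following properties.*

1. *$\mathbb P(\|Ax\|\le2c_0\sqrt m)\le e^{-c_0m}$.*
2. *$|\phi_x(\theta)|\le\exp\big(-4p\min_{1/2\le z\le B}\Delta(z\theta x)^2\big)$.*
3. *If $\int_0^{1/\eta}|\phi_x|\le L$, then $\mathbb P(\|Ax\|\le t\sqrt m)\le(CLt)^m$ for all $t\ge\eta$. In particular $\rho(\{x\})\le CL\eta$.*

*Proof.* (1) The variable $S=\langle a,x\rangle$ has variance one and a bounded fourth moment. The Paley–Zygmund inequality gives $\mathbb P(|S|\ge1/2)\ge c$. Now apply Chernoff's bound to the $m$ rows.

(2) Let $\zeta=|\xi-\xi'|/2$, where $\xi'$ is an independent copy of $\xi$. The Paley–Zygmund and Markov inequalities give $\mathbb P(1/2\le\zeta\le B)\ge p$. We have
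$$|\mathbb Ee^{i\pi u\xi}|^2=\mathbb E\cos(2\pi u\zeta),\qquad 1-\cos2\pi v\ge8\operatorname{dist}(v,\mathbb Z)^2 .$$
Together with $|w|\le e^{-(1-|w|^2)/2}$, these give $|\phi_x(\theta)|\le\exp(-4\,\mathbb E\Delta(\zeta\theta x)^2)$.

(3) Esseen's inequality states that $\mathbb P(|S|\le t)\le Ct\int_0^{1/t}|\phi_x|$. So $\mathbb P(|S|\le t)\le CLt$ for $t\ge\eta$, and
$$\mathbb Ee^{-S^2/t^2}=\int_0^\infty2ue^{-u^2}\,\mathbb P(|S|\le ut)\,du\le CLt .$$
Apply Markov's inequality to $\exp(-\|Ax\|^2/t^2)$. ∎

We quote four known results.

**Lemma 3.**

1. *(Szarek [18].) Consider the rank-$r$ orthogonal projections on $\mathbb F^n$, where $\mathbb F=\mathbb R$ or $\mathbb C$. An operator-norm ball of radius $\eta\le1$ has invariant probability at least $(c\eta)^{r(n-r)\dim_{\mathbb R}\mathbb F}$.*
2. *(Geometric Brascamp–Lieb inequality [19].) Let $u_i$ be unit vectors in a Euclidean space $E$, and let $c_i>0$ satisfy $\sum c_iu_iu_i^T=I_E$. For a standard Gaussian $g\in E$ and measurable $f_i\ge0$,*
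$$\mathbb E\prod_if_i(\langle u_i,g\rangle)^{c_i}\le\prod_i\big(\mathbb Ef_i(\langle u_i,g\rangle)\big)^{c_i}.$$
3. *(Sign patterns [20, Theorem 6.2.1].) If $s\ge k\ge2$, then $s$ real polynomials of degree at most two in $k$ variables realize at most $(100s/k)^k$ sign patterns.*
4. *(Halász's relative inequality [21, Lemma 7.14].) Let $v_i$ be finitely many elements of a torsion-free abelian group, and let $0<\mu\le1/4$. Let $a_i$ be independent signs. Let $b_i$ be independent, equal to $0$ with probability $1-\mu$ and to each sign with probability $\mu/2$. With absolute constants,*
$$\mathbb P\Big(\sum a_iv_i=0\Big)\le C\sqrt\mu\;\mathbb P\Big(\sum b_iv_i=0\Big)+C\,\mathbb P\Big(\sum b_iv_i=0\Big)^{c/\mu}.$$

We also use Odlyzko's observation. Suppose a random vector has independent coordinates whose atoms have mass at most $\tau$. Then it lies in a fixed subspace of codimension $s$ with probability at most $\tau^s$, because $s$ coordinates are determined by the others.

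**Lemma 4 (unlikely solutions).** *Let $V\subset\mathbb C^N$ be an irreducible cone of dimension $d$ and degree $D$. Let $m\ge d$ and $\rho_0\le1/(2m)$. The probability that $V\cap\ker A$ contains an irreducible cone $Z\ne\{0\}$ with $\rho(Z)\le\rho_0$ is at most $2D(m\rho_0)^{m-d+1}$.*

*Proof.* Keep a list of irreducible cones, with repetitions, starting from $V$. Read the rows $a_j$ in order and update each listed $Y$ as follows.

- If $Y\not\subset a_j^\perp$, replace $Y$ by the nonzero components of $Y\cap a_j^\perp$.
- If $Y\subset a_j^\perp$, keep $Y$ when $\rho(Y)\le\rho_0$ and delete it otherwise.

If $Z$ as in the statement exists, it always lies in a listed cone, because $Z\subset Y$ implies $\rho(Y)\le\rho(Z)$.

Let $w_j(i)$ be the expected total degree of the listed cones of dimension $d-j+i$ after $j$ rows. Bézout's inequality and independence give
$$w_j(i)\le w_{j-1}(i)+\rho_0w_{j-1}(i-1).$$
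Hence $w_m(i)\le D\binom mi\rho_0^i$. A nonzero cone in the final list has $i\ge m-d+1$. Summing over these $i$ proves the bound. ∎

## 4 Main results

The proof in [1] uses a covering number of $\mathbb W_r$. We need to cover special subsets of $\mathbb W_r$ much more economically, so we first construct a probability measure on $\Sigma_r$.

Let $P_k$ be independent uniformly distributed rank-$r$ orthogonal projections on $\mathbb F_k^{n_1}$. Let $P$ act by $(X_k)\mapsto(P_kX_k)$. This is an orthogonal projection of rank $d_1$ whose range lies in $\Sigma_r$. Let $\nu$ be the law of
$$y=Pg/\sqrt d,$$
where $g\in\mathbb R^N$ is an independent standard Gaussian vector. We write $T_\eta$ for the open $\eta$-neighborhood of a set $T$.

**Lemma 5.** *For $x\in\mathbb W_r$ and $0<\eta\le1$,*
$$\nu(\{x\}_\eta)\ge(c\eta)^d,\qquad \nu((\mathbb W_r)_\eta)\le C\sqrt d\,\eta .$$

*Proof.* Choose rank-$r$ projections $P_k'$ with $P_k'X_k=X_k$. By Lemma 3(1), with probability at least $(c\eta)^{d-d_1}$ every $P_k$ is within $\eta/2$ of $P_k'$. In that case $\|Px-x\|\le\eta/2$.

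Condition on such a $P$. In its range, the ball of radius $\eta/2$ about $Px$ has volume at least $(\eta/\sqrt{d_1})^{d_1}$. The density of $y$ on this ball is at least $(d/2\pi)^{d_1/2}e^{-2d}$. This proves the first bound.

The second bound holds because $\sqrt d\,\|y\|$ has a chi distribution, whose density is bounded by an absolute constant. ∎

**Lemma 6 (distance to the lattice).** *For all $\theta,\beta>0$,*
$$\nu\{y:\Delta(\theta y)\le\beta\}\le e^d\Big(\frac{2\beta}{\sqrt d}+\frac{2\beta}\theta\Big)^{d_1}.$$

*Proof.* We use the Brascamp–Lieb inequality as in [16]. Condition on $P$. Put $c_i=\|Pe_i\|^2\le1$ and $u_i=Pe_i/\sqrt{c_i}$, omitting the indices with $c_i=0$. Then $\sum c_iu_iu_i^T=P$ and $\sum c_i=d_1$. Also $\theta y_i=s_i\langle u_i,g\rangle$, where $s_i=\theta\sqrt{c_i/d}$.

Let $\lambda=d/\beta^2$ and $f_i(z)=\exp(-\lambda c_i^{-1}\operatorname{dist}(s_iz,\mathbb Z)^2)$. A centered Gaussian of variance $s_i^2$, reduced modulo one, has density at most $1+1/s_i$. Therefore
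$$\mathbb Ef_i(\langle u_i,g\rangle)\le\Big(1+\frac1{s_i}\Big)\sqrt{\frac{\pi c_i}\lambda}\le\frac{2\beta}{\sqrt d}+\frac{2\beta}\theta .$$
By Lemma 3(2), $\mathbb Ee^{-\lambda\Delta(\theta y)^2}$ is at most the $d_1$-th power of the right side. Markov's inequality completes the proof. ∎

Lemma 6 gives nothing once $\beta$ exceeds $\sqrt d$. To go further we average over $P$, which brings all $N$ coordinates into play. We use Riesz products [22]. Put
$$q(u)=1+\tfrac12\cos2\pi u,\qquad Q(z)=\prod_{i=1}^Nq(z_i).$$
Call $(\theta_1,\dots,\theta_J)$ *$R$-dissociated* if the $3^J$ sums $\sum_jk_j\theta_j$ with $k_j\in\{0,\pm1\}$ are pairwise at least $R$ apart.

**Lemma 7 (equidistribution).** *For all positive integers $J,\ell$ there is $n_0(J,\ell)$ with the following property. If $n_1n_3\ge n_0$ and $(\theta_1,\dots,\theta_J)$ is $R$-dissociated, then*
$$\mathbb E_\nu\prod_{j=1}^JQ(\theta_jy)\le e^{N/10}+\Big(\frac32\Big)^{JN}\Big(\frac{2N^2}R\Big)^\ell .$$

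*Proof.* Let $\mathbb S$ be the set of the $3^J$ sums. Expanding the product gives
$$\mathbb E_\nu\prod_jQ(\theta_jy)=\sum_{w\in\mathbb S^N}c_w\psi(w),\qquad \psi(w)=\mathbb Ee^{2\pi i\langle w,y\rangle}=\mathbb Ee^{-2\pi^2\|Pw\|^2/d}.$$
Here $0<c_w\le1$ and $\sum_wc_w=(3/2)^{JN}$. Let $\mathbb L=\{x:\sum_k\operatorname{rank}X_k\le\ell\}$. We split the sum according to the distance from $w$ to $\mathbb L$.

*Terms with $\operatorname{dist}(w,\mathbb L)<R/2$.* Such a $w$ arises by rounding each coordinate of some $z\in\mathbb L$ to the nearest point of $\mathbb S$. So $w$ is determined by the signs of $z_i-t$, where $t$ runs over the midpoints of consecutive elements of $\mathbb S$.

Each $z\in\mathbb L$ is a sum of $\ell$ matrices of rank at most one, each placed in one slice. Hence $\mathbb L$ is a union of at most $N^\ell$ images of quadratic maps in $v=4\ell n_2$ real variables. By Lemma 3(3), the number of these terms is at most
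$$N^\ell\big(100\cdot3^JN/v\big)^v .$$
Since $v/N=4\ell/(n_1n_3)$, this is at most $e^{N/10}$ when $n_0$ is large. Each term is at most one.

*Terms with $\operatorname{dist}(w,\mathbb L)\ge R/2$.* The slices $W_k$ of $w$ have at most $N$ singular values in total. So at least $\ell$ of these are at least $R/(2\sqrt N)$. Select $\ell$ of them.

The range of $P_k$ contains a uniformly distributed unit vector $u$, and $\|P_kW_k\|_F\ge\|u^*W_k\|$. Write $u=g'/\|g'\|$, where $g'$ is standard Gaussian in $\mathbb F_k^{n_1}$. The event $\|g'\|^2\le2n_1$ has probability at least $1/2$ and is independent of $u$. Thus
$$\mathbb Ee^{-2\pi^2\|P_kW_k\|_F^2/d}\le2\,\mathbb Ee^{-\pi^2\|g'^*W_k\|^2/(n_1d)}\le2\prod_j\Big(1+\frac{\pi^2\sigma_j(W_k)^2}{n_1d}\Big)^{-1/2}.$$
Multiply over the at most $\ell$ slices that contain a selected value. Since $n_1d\le N^2$, this gives $\psi(w)\le(2N^2/R)^\ell$. Adding the two contributions proves the lemma. ∎

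We can now state the main theorems.

**Theorem 1.** *There are $c,C>0$, depending only on $\alpha$, with the following property. Let $\mathfrak M$ be a sub-Gaussian ensemble with $m\ge d$ measurements. Assume that $d\le cN$ or that $m\ge d+C$. Then, with probability at least $1-Ce^{-cd}$, every $\mathcal X$ of tubal rank at most $r$ satisfies*
$$\exp\Big(-\frac{Cm}{m-d+1}\Big)\|\mathcal X\|_F\le\|\mathfrak M(\mathcal X)\|_2\le C\|\mathcal X\|_F .$$
*In particular, $\mathfrak M/C$ has $\delta_r<1$.*

**Theorem 2.** *Let $n_1,n_2,n_3$ and $r\le\min(n_1,n_2)$ be arbitrary positive integers. Let $\mathfrak M$ be a Bernoulli ensemble with*
$$m\ge r(n_1+n_2-r)n_3 .$$
*With probability at least $1-Ce^{-cd}$, the kernel of $\mathfrak M$ contains no nonzero real tensor of tubal rank at most $r$. The constants are absolute.*

In the next theorem, $N$ and $d$ are arbitrary.

**Theorem 3.** *For $M>0$ and $0<\varepsilon\le1/2$ there are $c,C>0$ with the following property. Let $V\subset\mathbb C^N$ be an irreducible cone of dimension $d$ and degree at most $e^{Md}$, with $N\le e^{cd}$. Suppose every irreducible subcone of dimension at least $(1-\varepsilon)d$ spans a linear space of dimension at least $s$. If*
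$$m\ge d\qquad\text{and}\qquad(m-d+1)s\ge Cd,$$
*then an $m\times N$ random sign matrix $A$ satisfies $V\cap\ker A=\{0\}$ with probability at least $1-Ce^{-cd}$.*

*One may always take $s=d/2$, so $d+O_M(1)$ measurements always suffice. If $s\ge Cd$, then $d$ measurements suffice.*

**Corollary 1.** *Let $2r\le n_1$ and $d'=2r(n_1+n_2-2r)n_3$. Suppose the hypotheses of Theorem 1 hold at rank $2r$. With probability at least $1-Ce^{-cd'}$, for all $\mathcal X\in\Sigma_r$ and all $\|w\|_2\le\epsilon$, every solution $\hat{\mathcal X}$ of (1) satisfies*
$$\|\hat{\mathcal X}-\mathcal X\|_F\le2\epsilon\exp\Big(\frac{Cm}{m-d'+1}\Big).$$

This follows because $\hat{\mathcal X}-\mathcal X\in\Sigma_{2r}$ and $\|\mathfrak M(\hat{\mathcal X}-\mathcal X)\|_2\le2\epsilon$. Any fixed oversampling ratio above one therefore gives an error constant independent of the dimensions.

**Remark 1 (sharpness).** If $n_1+n_2-r$ is a power of two, then every linear map with $m<d$ annihilates a point of $\mathbb W_r$.

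This is the odd-degree argument used for matrices in [8]. The complexification of a generic real subspace of codimension $d-1$ meets $V_r$ in $D$ lines. Conjugation permutes these lines, and $D$ is odd by Lemma 1, so one of them is real. Compactness of $\mathbb W_r$ extends the conclusion to every such subspace.

For other sizes, specially designed real maps can need fewer measurements. Over $\mathbb C$, as in Theorem 3, $m\ge d$ is always necessary.

**Remark 2 (the linear case).** For $r=n_1$, Theorem 2 says that a square sign matrix is singular with exponentially small probability [11]. In this case [13] gives a better singular value bound than Theorem 1. For every $r$ and $n_2\ge2$, the failure probability at $m=d$ is at least $2^{-d}$. Indeed, two columns of $A$ indexed by the same horizontal slice coincide with that probability.

**Remark 3 (other models).** The closure of the image of a homogeneous polynomial map of degree $k$ is an irreducible cone of degree at most $k^d$, where $d$ is its dimension. Theorem 3 therefore gives $d+O(1)$ for the CP, Tucker and tensor-train formats of bounded order.

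Next, let $V$ be parametrized by all monomials of a fixed degree $k\ge2$ in $n$ variables. Then $d=n$. On the preimage of a subcone of dimension at least $n/2$, at least $n/2$ variables are algebraically independent. So we may take $\varepsilon=1/2$ and $s=n^2/8$. Consequently, $n$ forms of degree $k$ in $n$ variables with random sign coefficients have nonzero resultant with probability at least $1-Ce^{-cn}$.

In all three proofs we assume that $d$ is large. For bounded $d$, the statements become vacuous after increasing $C$.

### Proof of Theorem 1

**Step 1: the upper bound.** Let $U$ be the supremum of $\langle v,Ax\rangle$ over unit vectors $v\in\mathbb R^m$ and $x\in\mathbb W_r$. Every $z\in\Sigma_{2r}$ is a sum of two orthogonal elements of $\Sigma_r$, so $\|Az\|\le2U\|z\|$.

It follows that $U$ is at most twice the maximum over $1/6$-nets of the two sets. By Lemma 5, these nets can be chosen with at most $C^m$ pairs. Each $\langle v,Ax\rangle$ is sub-Gaussian with parameter $\alpha$. Hence there is a constant $K\ge1$ such that
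$$\Omega=\{\|Az\|\le K\sqrt m\,\|z\|\ \text{ for all }z\in\Sigma_{2r}\}$$
has probability at least $1-e^{-m}$.

**Step 2: a union bound for regular points.** Put $h(\theta)=\sqrt{(\log\theta)/(2p)}$. Fix $\Lambda_0\ge2$ such that $h(\theta)/\theta\le c_0/(4K)$ for all $\theta\ge\Lambda_0$. For $x\in\mathbb W_r$, define
$$\Lambda(x)=\inf\{\theta\ge\Lambda_0:\Delta(\theta x)<h(\theta)\}.$$
By Lemma 2(2), $|\phi_x(\theta)|\le4/\theta^2$ for $2\Lambda_0\le\theta<\Lambda(x)/B$. Therefore
$$\int_0^{\Lambda(x)/B}|\phi_x|\le2\Lambda_0+1. \tag{2}$$

Call $x$ *$\eta$-regular* if $\int_0^{1/\eta}|\phi_x|\le2\Lambda_0+2$. Let $\mathcal B(T,\eta)$ be the event that $\Omega$ holds and that $\|Ax\|\le\eta\sqrt m$ for some $x\in T$. We claim that if $\eta\le1$ and all points of $T\subset\mathbb W_r$ are $\eta$-regular, then
$$\mathbb P(\mathcal B(T,\eta))\le C_1^m\,\eta^{m-d}\,\nu(T_\eta). \tag{3}$$

To see this, take a maximal $2\eta$-separated subset of $T$. By Lemma 5 it has at most $(c\eta)^{-d}\nu(T_\eta)$ points. On $\mathcal B(T,\eta)$, one of these points $x'$ satisfies $\|Ax'\|\le(1+2K)\eta\sqrt m$. Lemma 2(3) now gives (3). From here on, $C_1\ge1/c_0$ is fixed.

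**Step 3: bounded $\Lambda$.** Let $H_0$ be any constant, and suppose $\Lambda(x)<H_0$. Then there are $\theta\in[\Lambda_0,H_0)$ and $z\in\mathbb Z^N\setminus\{0\}$ with $\|x-z/\theta\|\le c_0/(4K)$. Hence $x$ is within $c_0/(2K)$ of $z/\|z\|$.

Since $\|z\|_1\le\|z\|^2\le4H_0^2$, there are at most $(2N+1)^{4H_0^2}$ possible vectors $z$. Choose one $x$ for each $z$ that occurs and apply Lemma 2(1) to it. Every other $x$ with the same $z$ is within $c_0/K$ of the chosen one.

Recall that $N\le d^2$. On $\Omega$, outside an event of probability $e^{-cd}$, we conclude that
$$\|Ax\|\ge c_0\sqrt m\qquad\text{whenever }\Lambda(x)<H_0. \tag{4}$$

**Step 4: level sets of $\Lambda$.** For $H\ge BC_1$, let
$$T^H=\{x\in\mathbb W_r:H\le\Lambda(x)<2H\}.$$
By (2), its points are $(B/H)$-regular. Each $x\in T^H$ has some $\theta\in[H,2H)$ with $\Delta(\theta x)<h(2H)$. If $\|y-x\|<B/H$ and $k=\lceil\theta\rceil$, then
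$$\Delta(ky)\le\beta_H:=h(2H)+1+3B .$$
There are at most $3H$ possible integers $k$. So (3) gives
$$\mathbb P(\mathcal B(T^H,B/H))\le3HC_1^d\,\sup_{k\ge H}\nu\{y:\Delta(ky)\le\beta_H\}. \tag{5}$$

Take $H_0$ large and $\kappa\in(0,1)$ small. Then both $\beta_H/H$ and $\beta_H/\sqrt d$ are smaller than any prescribed constant throughout $H_0\le H\le e^{\kappa d}$. Lemma 6 and $d_1\ge d/2$ allow us to fix $H_0$ and $\kappa$ so that
$$\mathbb P(\mathcal B(T^H,B/H))\le e^{-d} \tag{6}$$
in this range. No assumption on $d/N$ has been used so far.

Put $C_2=eC_1$. We next extend (6) to $e^{\kappa d}\le H\le BC_2^d$, assuming that $d/N$ is small. In this range $\beta_H^2\le C_3d$. Moreover,
$$\tfrac23q(u)=1-\tfrac23\sin^2\pi u\ge e^{-2\sin^2\pi u},$$
so $Q(z)\ge(3/2)^Ne^{-20\Delta(z)^2}$. Apply Markov's inequality and Lemma 7 with $J=1$ and $R=H$. For $k\ge H$ this gives
$$\nu\{y:\Delta(ky)\le\beta_H\}\le e^{20C_3d}\Big[e^{-0.3N}+\big(2d^4e^{-\kappa d}\big)^\ell\Big].$$
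First choose $\ell$ large, and then require $N/d$ to be large. This makes (5) at most $e^{-d}$. The hypothesis of Lemma 7 holds because $n_1\ge N/d$.

**Step 5: conclusion.** Let $\eta=C_2^{-m/(m-d+1)}$. Then $C_2^{-d}\le\eta\le c_0$. If $m\ge d+C$ with $C$ large, then also $B/\eta\le e^{\kappa d}$. Under either hypothesis of the theorem, (6) therefore holds for all $H_0\le H\le B/\eta$.

Sum (6) over the $O(d)$ values $H=2^jH_0$ in this range, and use (4). On $\Omega$, outside an event of probability $Ce^{-cd}$, we obtain $\|Ax\|\ge\eta\sqrt m$ whenever $\Lambda(x)<B/\eta$.

The remaining points of $\mathbb W_r$ form a set $T$ of $\eta$-regular points. By (3) and Lemma 5,
$$\mathbb P(\mathcal B(T,\eta))\le C\sqrt d\,C_1^m\eta^{m-d+1}=C\sqrt d\,e^{-m}.$$
Together with Step 1, this proves the theorem. ∎

### Proof of Theorem 2

Extra rows only shrink the kernel, so let $m=d$. By Theorem 1, we may assume $d\ge c_*N$ for an absolute constant $c_*>0$.

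Steps 1–4 show that, with probability at least $1-Ce^{-cd}$, the event $\Omega$ holds and
$$\mathbb W_r\cap\ker A\subset\mathbb W':=\{x\in\mathbb W_r:\Lambda(x)>e^{\kappa d}\}.$$
We will show that, with high probability, every kernel point $x\in\mathbb W'$ has $\rho(\{x\})$ exponentially smaller than $1/D$. Lemma 4 will then exclude these points.

For signs, $\phi_x(\theta)=\prod_i\cos\pi\theta x_i$. We use two bounds:
$$|\phi_x(\theta)|\le e^{-\Delta(\theta x)^2},\qquad|\phi_x(\theta)|\le2^{-N/2}Q(\theta x). \tag{7}$$
The second follows from $\sqrt2\,|\cos\pi u|\le\cos^2\pi u+\tfrac12=q(u)$.

Below we choose absolute constants $\sigma$, $J$ and $\ell$, in this order. Let $n_0=n_0(J,\ell)$ be as in Lemma 7.

**Case 1: $n_1n_3<n_0$.** By (2) and Lemma 2(3), every $x\in\mathbb W'$ has $\rho(\{x\})\le Ce^{-\kappa d}$. By Lemma 1, $D\le N^{n_0^2}$. Apply Lemma 4 to $V_r$, with $Z=\mathbb Cx$. The probability that $\ker A$ meets $\mathbb W'$ is at most $Ce^{-cd}$.

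**Case 2: $n_1n_3\ge n_0$.** For $x\in\mathbb W'$, put
$$H(x)=\sup\Big\{H\ge d:\int_d^H|\phi_x|\le1\Big\}.$$
Since $\Lambda(x)\ge Bd$, inequality (2) shows that $x$ is $(1/H)$-regular for all $d\le H\le H(x)$.

Fix $H=2^jd\le e^{N/3}$ with $j\ge0$, and put $\eta=1/H$. Consider the points $x\in\mathbb W'$ with $H\le H(x)<2H$. They are $\eta$-regular and satisfy
$$\int_d^{2H}|\phi_x|>1. \tag{8}$$
Let $T'$ consist of those for which $|\phi_x(\theta)|>e^{-\sigma^2d}$ at some $\theta\in[d,2H]$. Let $T''$ consist of the others.

*The set $T'$.* Let $y\in T'_\eta$. By (7), and after rounding $\theta$ up, there is an integer $k\in[d,3H]$ with
$$\Delta(ky)\le\sigma\sqrt d+4\le2\sigma\sqrt d .$$
Since $N\le d/c_*$, Lemma 6 shows that for a sufficiently small $\sigma$,
$$\nu(T'_\eta)\le3e^{N/3}e^d(8\sigma)^{d/2}\le C_2^{-d}.$$

*The set $T''$.* Put $R=e^{\sigma^2d/2}$. Let $\mathcal D$ be the set of $R$-dissociated tuples in $[d,2H]^J$. Fix $x\in T''$ and build such a tuple one entry at a time.

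At each step, the forbidden values lie in at most $5^J$ intervals of length $2R$. These intervals contribute at most $2\cdot5^JRe^{-\sigma^2d}\le1/2$ to the integral in (8). Hence
$$\int_{\mathcal D}\prod_{j=1}^J|\phi_x(\theta_j)|\,d\theta\ge2^{-J}.$$

Define $F(y)=\int_{\mathcal D}\prod_jQ(\theta_jy)\,d\theta$. The function $\log q$ is $2\pi$-Lipschitz, and $\|\theta_j(x-y)\|_1\le2\sqrt N$ when $\|x-y\|<\eta$. With (7), this gives
$$F(y)\ge2^{JN/2-J}e^{-4\pi J\sqrt N}\qquad(y\in T''_\eta).$$

Once $J$ is fixed, the bound $N\le d/c_*$ lets us choose $\ell$ so that the second term in Lemma 7 is at most one. Then $\mathbb E_\nu F\le2e^{N/10}(2H)^J$. Since $\frac12\log2-\frac13>0.013$, Markov's inequality gives
$$\nu(T''_\eta)\le2e^{N/10}\Big(4e^{4\pi\sqrt N}e^{N/3}2^{-N/2}\Big)^J\le2e^{N/10-JN/100}.$$
Choose $J$ so that the right side is at most $C_2^{-N}$, and hence at most $C_2^{-d}$.

*Conclusion.* By (3), each of $\mathcal B(T',\eta)$ and $\mathcal B(T'',\eta)$ has probability at most $e^{-d}$. There are $O(d)$ values of $H$. So, with probability at least $1-Ce^{-cd}$, every $x\in\mathbb W_r\cap\ker A$ has $H(x)\ge e^{N/3}$.

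By Lemma 2(3), such a point satisfies $\rho(\{x\})\le Ce^{-N/3}$. By Lemmas 1 and 4, the probability that the kernel contains one is at most
$$Cd\,e^{0.315N-N/3}\le Ce^{-cd}.$$
This completes the proof. ∎

### Proof of Theorem 3

Let $D=\deg V$. We may assume $s\ge d/2$ and, after discarding rows, $m\le2d$. Put $t=\lfloor\varepsilon d\rfloor$.

Let $b$ be a random row with the distribution in Lemma 3(4), and set $\rho_\mu(Z)=\mathbb P(Z\subset b^\perp)$. Let $k_0=\lceil1/\mu\rceil$. Suppose $Z$ contains a vector with at least $k_0$ nonzero coordinates. Then
$$\rho_\mu(Z)\le\tfrac12+\tfrac12(1-\mu)^{k_0}\le\tfrac34 .$$
Apply Lemma 3(4) to the coordinate functions on $Z$. It gives
$$\rho(Z)\le\gamma\,\rho_\mu(Z), \tag{9}$$
where $\gamma=\gamma(\mu)$ tends to zero with $\mu$. Fix $\mu$ so that $\gamma\le1$ and $4^de^{Md}(2\gamma)^t\le e^{-d}$.

We distinguish three kinds of nonzero components $Z$ of $V\cap\ker A$.

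*Sparse components.* By Odlyzko's observation applied to the columns, $\ker A$ contains a nonzero vector with fewer than $k_0$ nonzero coordinates with probability at most $N^{k_0}2^{k_0-m}$. This is exponentially small if $N\le e^{cd}$ with $c$ small. We may therefore restrict attention to components that satisfy (9).

*Unlikely components.* Put $\rho_0=2(1-\mu)^s$. By Lemma 4, a component with $\rho(Z)\le\rho_0$ occurs with probability at most
$$2e^{Md}e^{-\mu s(m-d+1)/2}\le2e^{-d},$$
provided that $C\ge2(M+1)/\mu$.

*The remaining components.* For a sequence of rows, define a family of cones recursively. Start with $\mathcal F(\emptyset)=\{V\}$. When a row $a$ is appended, discard the members contained in $a^\perp$, and replace every other member $Y$ by the nonzero components of $Y\cap a^\perp$. By Bézout's inequality, every such family has at most $D$ members.

Let $\mathbf b=(b_1,\dots,b_t)$ consist of independent copies of $b$, independent of $A$. Fix an irreducible cone $Z\subset V$ that satisfies (9) and $\rho(Z)>\rho_0$.

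Suppose $Z\subset Y\in\mathcal F(b_1,\dots,b_{j-1})$ with $j\le t$. Then $Y$ spans at least $s$ dimensions. By Odlyzko's observation and (9),
$$\mathbb P(Z\subset b_j^\perp,\ Y\not\subset b_j^\perp)\ge\rho_\mu(Z)-(1-\mu)^s\ge\frac{\rho(Z)}{2\gamma}.$$
Hence $Z$ lies in a member of $\mathcal F(\mathbf b)$ with probability at least $(\rho(Z)/2\gamma)^t$.

Suppose this happens and $Z$ is also a component of $V\cap\ker A$. Start from a member of $\mathcal F(\mathbf b)$ that contains $Z$, and read the rows of $A$ in order. Skip each row that vanishes on the current cone. For every other row, pass to a component of the hyperplane section that contains $Z$.

The final cone lies in $V\cap\ker A$ and contains $Z$, so it equals $Z$. Thus $Z\in\mathcal F(\mathbf b,A_I)$ for a set $I$ of at most $d-t$ rows. The other rows, of which there are at least $t$, vanish on $Z$. By independence,
$$\mathbb P(Z\text{ is a component})\Big(\frac{\rho(Z)}{2\gamma}\Big)^t\le\rho(Z)^t\sum_I\mathbb P\big(Z\in\mathcal F(\mathbf b,A_I)\big).$$

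Cancel $\rho(Z)^t$ and sum over the finitely many such $Z$ that occur for some sign matrix. The probability that one of them occurs is at most $(2\gamma)^t2^mD\le e^{-d}$. ∎

## 5 Numerical examples

We ran no simulations, and the constants above are not optimized for small tensors. The lower bound of Remark 1, however, is exact at every size to which it applies. It covers two settings tested in [1].

| Size | Tubal rank $r$ | $n_1+n_2-2r$ | Measurements necessary for $\delta_{2r}<1$ | Successful recovery reported in [1] |
|---|---|---|---|---|
| $10\times10\times5$ | 2 | 16 | 320 | $m=315$ |
| $20\times20\times5$ | 4 | 32 | 1280 | $m=1230$ |

Those experiments recover one random tensor at a time, so there is no conflict. They succeed at values of $m$ for which no linear map has the t-RIP of order $2r$.

## 6 Conclusion and future work

Random sign measurements reach the degrees-of-freedom count for every tensor size and tubal rank. In the compressive regime, every sub-Gaussian ensemble reaches it with a quantitative stability bound. Near this count, the isometry constant we obtain is close to one. The guarantee therefore concerns the decoder (1), whereas the convex recovery theorem of [2] needs a much smaller constant.

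Two cases remain open, both with $d$ proportional to $N$ and $d\le m<d+C$. We have not proved injectivity there for every sub-Gaussian distribution. For signs we have proved injectivity, but not the exponential stability bound of Theorem 1.

## References

1. F. Zhang, W. Wang, J. Hou, J. Wang, J. Huang. Tensor restricted isometry property analysis for a large class of random measurement ensembles. arXiv:1906.01198.
2. F. Zhang, W. Wang, J. Huang, Y. Wang, J. Wang. RIP-based performance guarantee for low-tubal-rank tensor recovery. arXiv:1906.01774.
3. M. Kilmer, K. Braman, N. Hao, R. Hoover. Third-order tensors as operators on matrices. *SIAM J. Matrix Anal. Appl.* 34 (2013).
4. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57 (2011).
5. C. Lu, J. Feng, Z. Lin, S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. *IJCAI* (2018).
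6. S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7 (2018).
7. Y. Eldar, D. Needell, Y. Plan. Unicity conditions for low-rank matrix recovery. arXiv:1103.5479.
8. Z. Xu. The minimal measurement number for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 44 (2018).
9. P. Breiding, F. Gesmundo, M. Michałek, N. Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208.
10. J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2 (1967).
11. J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8 (1995).
12. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218 (2008).
13. M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62 (2009).
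14. K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.* 191 (2020).
15. R. Vershynin. Invertibility of symmetric random matrices. *Random Structures Algorithms* 44 (2014).
16. M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* (2015).
17. J. Harris. *Algebraic Geometry: A First Course.* Springer, 1992.
18. S. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.* 43 (1998).
19. K. Ball. Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376 (1989).
20. J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.
21. T. Tao, V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
22. W. Rudin. *Fourier Analysis on Groups.* Interscience, 1962.
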